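# Diverse Neural Networks Can Be Ill-Conditioned at Every Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A small gradient certifies a small training loss for a one-hidden-layer ReLU network when the extended feature matrix $D$ has a large minimum singular value. Xie, Liang and Song proposed to control this value through the diversity of the units, measured by their $L_2$ discrepancy. Random units are now known to give $s_m(D)^2=\Omega(n)$ once $nd$ slightly exceeds $m$, where $n$ is the width, $d$ the input dimension and $m$ the sample size. Does the same hold for all units that are as diverse as random ones?

We show that it does not, and we determine what diversity does guarantee. Let $m=d^\alpha$ with $\alpha>1$. At every polynomial width, some network as diverse as a random one has $s_m(D)^2=O(n/\log m)$. For large $\alpha$, the loss is polynomial in $m$ up to width $m^{c\log^2\alpha}$. Both results are tight: beyond width $m^{C\log^2(2\alpha)}$, every such network has $s_m(D)^2=\Omega(n/\log m)$, however its weights depend on the data.

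## 1 Introduction

A network with one hidden layer computes
$$f(x)=\sum_{k=1}^n v_k\,\sigma(w_k^\top x),$$
and is commonly fitted by applying a gradient method to
$$L=\frac1{2m}\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
Such a method returns a point with a small gradient. The loss is not convex, so one would like a property of the final weights that turns a small gradient into a small loss.

Xie, Liang and Song [XLS17] identified a candidate: the directions of the $w_k$ should have small geometric discrepancy. This property has a closed form, can be encouraged by a regularizer, and makes no reference to the initialization. Their bound is informative only when $m$ is at most about $d$. For random weights that restriction has since been removed [MZ22]. Can it also be removed for diverse weights, which may depend on the data in any way? If so, how small must the discrepancy be?

We answer both questions for polynomially many random inputs.

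- **A logarithmic loss is unavoidable.** Once $m=d^\alpha$ with $\alpha>1$, no polynomially small discrepancy guarantees the singular value that random weights have.
- **No fixed power of $m$ is enough width to exclude a polynomial loss.** For large $\alpha$, there are networks of width $m^{c\log^2\alpha}$, as diverse as random ones, with $s_m(D)^2\le nm^{-1/9}$.
- **Both examples are optimal in order.** With $c$ replaced by a larger constant, diversity guarantees $s_m(D)^2=\Omega(n/\log m)$ for all weights simultaneously.

## 2 Related work

The closest work is [XLS17]. It bounds $s_m(D)^2$ below by $nm\gamma_m/2$ minus error terms, where $\gamma_m$ is the $m$-th eigenvalue of the activation kernel. These eigenvalues sum to $1/2$, so the leading term is at most $n/4$. In the bound stated in terms of $L_2$ discrepancy, one error term is of order $n\sqrt{m/d}$ up to logarithms, however small the discrepancy. The concentration step also treats the weights as fixed before the inputs are drawn. We ask what the best possible bound of this kind is.

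Later work studied $D^\top D/n$ as the empirical neural tangent kernel, at or near a random initialization [DZPS19, OS20]. Montanari and Zhong [MZ22] show that for non-integer $\alpha>1$ and independent uniform weights with $nd\ge m\,\mathrm{polylog}(nd)$, its smallest eigenvalue converges to a positive constant. Other results establish full rank under generic perturbations [SC16], or for most activation patterns [KMTM24], without a quantitative bound. Liu, Mao and Xu [LMX25] study the conditioning of population Gram matrices for quasi-uniform weights. None of these gives the worst case over diverse weights chosen after the sample.

Our proofs borrow several ideas. The examples use the second moment of a low-degree likelihood ratio [KWB19], and correct approximately matching moments to exact ones, as is done for statistical query lower bounds [DKS17]. The guarantee combines information projections [Csi75], a sample-compression union bound [LW86], the Gaussian perturbations familiar from PAC-Bayes analysis, chaining with brackets [Oss87], and band-limited approximation [DKN10].

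## 3 Problem setting and preliminaries

Fix $\alpha>1$ and $\beta\ge2$, and let $m=\lceil d^\alpha\rceil$. The inputs $x_1,\dots,x_m$ are independent with the uniform law $\mu_0$ on $\mathbb S^{d-1}$. When convenient we write $x_i=g_i/|g_i|$ with $g_i\sim N(0,I_d)$. The activation is $\sigma(t)=\max(t,0)$, with $\sigma'(t)=\mathbb 1[t>0]$. We take $v_k\in\{\pm1\}$ and $w_k\neq0$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Asymptotic notation refers to $d\to\infty$. Its implied constants may depend on $\alpha$ and $\beta$, but never on the weights. "With high probability" means with probability $1-o(1)$. Throughout, $Z\sim N(0,1)$.

### 3.1 First order condition

The extended feature matrix $D\in\mathbb R^{nd\times m}$ has blocks $v_k\sigma'(w_k^\top x_i)x_i$. The gradient is $\partial L/\partial W=Dr$, where $r_i=(f(x_i)-y_i)/m$. Let $\mu$ be the empirical law of the directions $w_k/|w_k|$, and put
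$$F_r(w)=\sum_i r_i\,\sigma'(w^\top x_i)\,x_i,\qquad \lambda(W)=\frac{s_m(D)^2}{n}=\min_{|r|=1}\mathbb E_\mu|F_r(w)|^2 .$$
Then
$$L\le\frac{m}{2n\lambda(W)}\Big\|\frac{\partial L}{\partial W}\Big\|^2, \tag{1}$$
and no smaller constant is valid for all labels.

### 3.2 Spectrum of the activation

Expand $\sigma'=\sum_j\kappa_jH_j$ in orthonormal Hermite polynomials. Then $\kappa_j=0$ for even $j>0$, and $\kappa_j^2\asymp j^{-3/2}$ for odd $j$. Hence
$$cq^{-1/2}\le V_q:=\sum_{j\ge q}\kappa_j^2\le Cq^{-1/2}.$$

For a unit vector $x$, write $t_x(w)=\sqrt d\,w^\top x$. Let $Q_j$ be the orthonormal polynomials for the law of $t_x$ under $\mu_0$. Their coefficients converge to those of $H_j$, and
$$\mathbb E_{\mu_0}Q_j(t_x)Q_k(t_y)=\mathbb 1[j=k]\,P_j(x^\top y).$$
Here $P_j$ is the Legendre polynomial in dimension $d$. Laplace's formula states that $P_j(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$ [Mul98]. The base has modulus at most $\min(1,|s|+|\zeta|)$. So for fixed $\ell$,
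$$\sup_{j\ge\ell}|P_j(s)|=O(|s|^\ell+d^{-\ell/2}). \tag{2}$$

### 3.3 Weight discrepancy

Following [XLS17], let $S_{xy}=\{w:w^\top x\ge0,\ w^\top y\ge0\}$ and
$$L_2(W)^2=L_2(\mu)^2=\mathbb E_{x,y\sim\mu_0}\big(\mu(S_{xy})-\mu_0(S_{xy})\big)^2 .$$
Expanding the square, as they do, gives the energy of $\mu-\mu_0$ for the kernel $(\frac14+\frac{\arcsin s}{2\pi})^2=\sum_jc_js^j$, where $s=w^\top w'$. Every $c_j$ is positive, and the $c_j$ sum to $1/4$. Thus
$$L_2(\mu)^2=\sum_{j\ge1}c_j\big\|\mathbb E_\mu w^{\otimes j}-\mathbb E_{\mu_0}w^{\otimes j}\big\|^2=\sum_{j\ge1}c_j\big(\mathbb E_{\mu\otimes\mu}s^j-\mathbb E_{\mu_0\otimes\mu_0}s^j\big).$$
We use three facts.

**(D1)** If $G$ is a polynomial of fixed degree $j$ in $t_{y_1},\dots,t_{y_4}$ with bounded coefficients, then $|\mathbb E_\mu G-\mathbb E_{\mu_0}G|=O(d^{j/2}L_2(\mu))$.

**(D2)** Call $\mu$ a *$p$-design* if it agrees with $\mu_0$ on polynomials of degree at most $p$. For even $p$, a $p$-design has $L_2(\mu)^2\le\mathbb E_{\mu\otimes\mu}s^p=O(d^{-p/2})$.

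**(D3)** For $n$ independent draws from $\mu$, we have $\mathbb E L_2(W)^2\le L_2(\mu)^2+1/(4n)$.

Uniformly random units have $\mathbb EL_2(W)^2\asymp1/n$. We therefore regard $L_2(W)^2\le1/n$ as "as diverse as random".

## 4 Main results

Let $n=\lceil d^\beta\rceil$. The best guarantee that this level of diversity can give is
$$\Lambda=\inf\{\lambda(W):\ W\text{ has }n\text{ units and }L_2(W)^2\le1/n\}.$$

**Theorem 1 (Main, simplified).** *There are absolute constants $c,C,\alpha_0$ such that, with high probability,*

- *$\Lambda=O(1/\log m)$, whatever the value of $\beta$;*
- *$\Lambda\le m^{-1/9}$ if $\alpha\ge\alpha_0$ and $\beta\le c\,\alpha\log^2\alpha$;*
- *$\Lambda=\Theta(1/\log m)$ if $\beta\ge C\alpha\log^2(2\alpha)$.*

**Remark 1.** For large $\alpha$, the transition occurs at width $m^{\Theta(\log^2\alpha)}$. So for every $k$ there is a polynomial sample size at which width $m^k$ is insufficient. Random weights need only width $\tilde O(m/d)$.

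**Remark 2.** The good set $\mathcal G_W$ of [XLS17] allows $L_2(W)^2$ up to order $\sqrt{\log d/(nd)}$. This lies between $1/n$ and $1/\sqrt n$, and neither $\lambda$ nor $L_2$ depends on the norms of the units. By the next theorem, Theorem 1 also holds for $\mathcal G_W$, with $C$ doubled.

**Theorem 2 (Main, general).** *The following hold with high probability over the inputs.*

*(a) For every $n\le2d^\beta$ there is a $W$ with $n$ units, $L_2(W)^2\le1/n$, and*
$$\lambda(W)\le\frac{C\sqrt\beta}{\log\beta\,\log(m/d)}.$$

*(b) If $\alpha\ge\alpha_0$ and $\beta\le c\,\alpha\log^2\alpha$, the same holds with $\lambda(W)\le m^{-1/9}$.*

*(c) If $\beta\ge C\alpha\log^2(2\alpha)$, then every $W$, of any width, with $L_2(W)^2\le d^{-\beta}$ satisfies*
$$\lambda(W)\ge\frac{c\sqrt\beta}{\alpha\log\beta\,\log m}.$$

For fixed $\alpha$, parts (a) and (c) match in their dependence on $\beta$ as well as on $m$. By (1), part (c) gives $L=O(m\log m/n)\,\|\partial L/\partial W\|^2$ for all labels.

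## 5 Analysis roadmap

For the examples, we choose $r$ and place every unit in the set where $|F_r(w)|$ is small. This set may be exponentially small. Our first key lemma finds diverse weights inside such a set. Below, $q_0$ is a large absolute constant.

**Lemma 3 (Diverse weights in a rare set).** *Fix an integer $q\ge\max(150\beta,q_0)$ and put $s_0=d^{-3/q}$. Let $\rho\ge0$ be a random bounded function on the sphere with $\int\mathbb E\rho\,d\mu_0\ge1-O(d^{-3/2})$. Suppose that, with $s=w^\top w'$,*
$$\mathbb E\rho(w)\rho(w')\le\begin{cases}\exp\big(q^2d\max(|s|,s_0)^{q-1}\big),&1-s^2\ge q^{-1/2},\\ d^{O(1)}q^{d/5}(1-s^{2q})^{-(d-3)/2},&1-s^2<q^{-1/2}.\end{cases} \tag{3}$$
*Then with high probability, for every $n\le2d^\beta$, the set $\{\rho>0\}$ contains $n$ points with $L_2(W)^2\le1/(2n)$.*

The second key lemma concerns averages of features. If an average is small at almost every fresh input, it can be large on the sample only at a proportional cost in relative entropy. The lemma must not lose a factor $\log m$, since we will compare its bound with a constant. We write $\nu\Phi=\int\Phi\,d\nu$.

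**Lemma 4 (Entropy bound).** *Let $\Phi_x(\theta)$ be jointly measurable and let $\pi_*$ be a law for $\theta$. Let $\mathcal P$ be a countable family of laws, closed under midpoints, under which every $\Phi_x$ is square integrable. Fix $a_0\in[0,1]$ and $B\in[1/m,m]$. With probability $1-O(m^{-2})$ the following holds. If $\nu\in\mathcal P$ satisfies*
$$\mathbb E_{x\sim\mu_0}\big[(\nu\Phi_x-a_0)_++(\nu\Phi_x^2-B)_+\big]\le m^{-10}, \tag{4}$$
*and $\max(B,\nu\Phi_{x_j}^2)\le B_j\le m$ for all $j$ in a set $J$, then*
$$\sum_{j\in J}\frac{(\nu\Phi_{x_j}-a_0)_+^2}{B_j}\le C\big(1+\mathrm{KL}(\nu\|\pi_*)\big).$$

**Intuition.** A residual can be made orthogonal to all polynomials of degree up to a constant times $\alpha$. What remains of $F_r$ has squared norm about $V_\alpha\asymp\alpha^{-1/2}$.

A discrepancy bound $d^{-\beta}$ does not see components of degree above $q\asymp\beta$. These have squared norm about $q^{-1/2}$, and they decorrelate over distance $q^{-1/2}$. The sphere therefore offers roughly $q^{d/2}$ independent trials, enough to enlarge their squared norm by a factor $\log q$ in a chosen direction. The unseen part can cancel the rest when $q^{-1/2}\log q\gtrsim\alpha^{-1/2}$, that is, when $q\lesssim\alpha\log^2\alpha$.

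The logarithmic loss has a different source. Many inputs have correlation of order $\sqrt{\log m/d}$ with $x_1$. Together they can cancel the first column of $D$ using coefficients of total squared norm $O(1/\log m)$.

**Outline.** Section 6 proves Lemma 3 and parts (a) and (b). Section 7 proves Lemma 4 and part (c). Two supporting lemmas are proved in the appendix.

## 6 Bounding the smallest singular value from above

### 6.1 Proof of Lemma 3

Put $p=2\lceil\beta\rceil+2\le4\beta$ and $\tau=s_0^3$.

**First, the low-degree part of $\rho$ is close to 1.** The Poisson kernel $\mathcal K(s)=(1-\tau^2)(1-2\tau s+\tau^2)^{-d/2}$ is positive and has integral one. It has eigenvalue $\tau^j$ on harmonics of degree $j$, and it is at most $e^{2\tau d}$. The density of $s$ under $\mu_0\otimes\mu_0$ is at most $\sqrt d\,(1-s^2)^{(d-3)/2}$. Split $\iint\mathcal K\,\mathbb E\rho(w)\rho(w')$ into three ranges.

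- For $|s|\le s_0$, the bound (3) is $1+O(d^{-3/2})$.
- For $|s|>s_0$ with $1-s^2\ge q^{-1/2}$, we have $q^2|s|^{q-1}\le s^2/4$. The contribution is at most $d^{O(1)}\exp(2\tau d-ds_0^2/4)$.
- For $1-s^2<q^{-1/2}$, we have $(1-s^2)/(1-s^{2q})\le2q^{-1/2}$, since this ratio decreases in $s^2$. The contribution is at most $d^{O(1)}e^{2\tau d}(\sqrt2\,q^{-1/20})^d$.

The last two contributions are smaller than every power of $d$. Hence $\mathbb E\langle\rho-1,\mathcal K(\rho-1)\rangle=O(d^{-3/2})$. Since $\tau^{-4p}\le d$, the projection of $\rho-1$ onto degrees at most $4p$ has norm $o(1)$ in $L^2(\mu_0)$, with high probability.

**Next, we make the moments exact.** Let $P$ have degree at most $p$ and $\|P\|_2=1$. Hypercontractivity on the sphere bounds $\|P\|_8$ by a constant depending only on $p$ [Bec92]. Therefore, uniformly in $P$,
$$\int P\rho=\int P+o(1),\qquad\int P^2\rho=1+o(1),\qquad\int P^4\rho=O(1).$$
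Hölder's inequality gives $\int|P|\rho=\Omega(1)$, and so $\int(P+|P|)\rho\ge\int P$.

The left side is the support function of the compact convex set of functionals $P\mapsto\int P\omega\rho$, where $\omega$ ranges over functions with $0\le\omega\le2$. By separation, this set contains $P\mapsto\int P$. Thus $\omega\rho\,d\mu_0$ is a $p$-design for some $\omega$. By (D2) and (D3), $n$ independent draws from it have $\mathbb EL_2(W)^2\le O(d^{-\beta-1})+1/(4n)\le1/(2n)$. ∎

### 6.2 A logarithmic loss: proof of Theorem 2(a)

Let $q=\max(\lceil150\beta\rceil,q_0)$ and $K=\frac15\log q$. Choose a bounded odd function $\psi$, orthogonal in Gaussian space to all polynomials of degree below $q$, with
$$\mathbb E\psi(Z)^2=1,\qquad\gamma:=\mathbb E\psi(Z)\sigma'(Z)\ge\tfrac12\sqrt{V_q}.$$
Such a function exists because a dense subspace of a Hilbert space meets each closed subspace of finite codimension in a dense subset.

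Put $\vartheta=\sqrt{\log(m/d)}$ and $J=\{j\ge2:\vartheta\le g_j^\top x_1\le\vartheta+1\}$. With high probability $N=|J|\ge c\sqrt{md}/\vartheta$, so $d/N\to0$. Condition on $x_1$ and $J$. The vectors $g_j$, $j\in J$, are then i.i.d. and are standard Gaussian on $x_1^\perp$. Let $\bar\vartheta\ge\vartheta$ be their mean along $x_1$.

With independent uniform signs $\xi_j$, set
$$\eta=\frac1{\gamma\bar\vartheta\sqrt K},\qquad r_1=1,\qquad r_j=\frac{\eta\,\xi_j|g_j|}{\sqrt{Nd}}\quad(j\in J),$$
and let the other coordinates vanish. For $|w^\top x_1|\le d^{-1/3}$, let $\hat w$ be the normalized projection of $w$ onto $x_1^\perp$, and define
$$\rho_0(w)=\prod_{j\in J}\Big(1-\xi_j\sqrt{Kd/N}\;\sigma'(w^\top x_1)\,\psi(\hat w^\top g_j)\Big).$$
Set $\rho_0=0$ elsewhere. Every factor is positive for large $d$, and each has mean one.

By independence and the Hermite expansion of $\psi$,
$$\mathbb E\rho_0(w)\rho_0(w')\le\exp\big(Kd\,|\hat w^\top\hat w'|^q\big).$$
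Since $|\hat w^\top\hat w'|\le\min(1,|s|+O(d^{-2/3}))$, this implies (3).

Now fix $w$ with $|w^\top x_1|\le d^{-1/3}$, and use $\rho_0(w)$ as a probability density. Under the resulting law the pairs $(\xi_j,g_j)$ remain i.i.d., and the law of $g_j$ is unchanged. The vectors $Y_j=\xi_j\sigma'(w^\top g_j)g_j$ have mean
$$-\sqrt{Kd/N}\,\sigma'(w^\top x_1)\,\mathbb E\big[\psi(\hat w^\top g_j)\sigma'(w^\top g_j)g_j\big]=-\sqrt{Kd/N}\,\sigma'(w^\top x_1)\big(\gamma\bar\vartheta x_1+o(1)\big).$$
To see this, note that the expectation lies in the span of $x_1$ and $\hat w$. Replacing $\sigma'(w^\top g_j)$ by $\sigma'(\hat w^\top g_j)$ changes the integrand only on an event of probability $O(\vartheta d^{-1/3})$. After this replacement, the $\hat w$ component is $\mathbb E\psi(Z)\sigma(Z)=\frac12\mathbb E\psi(Z)Z=0$.

The $Y_j$ are sub-Gaussian with an absolute constant on $x_1^\perp$, and are bounded by $\vartheta+1$ along $x_1$. A net argument and Hoeffding's inequality give $|\sum_j(Y_j-\mathbb EY_j)|\le C\sqrt{Nd}$ with probability $1-O(d^{-2})$. By the choice of $\eta$, on that event
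$$|F_r(w)|=\Big|\sigma'(w^\top x_1)x_1+\frac\eta{\sqrt{Nd}}\sum_{j\in J}Y_j\Big|\le C\eta .$$

Therefore $\rho=\rho_0\,\mathbb 1[|F_r|\le C\eta]$ satisfies the hypotheses of Lemma 3. Since $|r|\ge1$, the resulting weights have $\lambda(W)\le C\eta^2\le C\sqrt q/(\vartheta^2\log q)$. ∎

### 6.3 A polynomial loss: proof of Theorem 2(b)

Put $\ell=\lfloor\alpha/4\rfloor$, $q=\lceil c'\alpha\log^2\alpha\rceil$, $K=\frac15\log q$ and $\eta=m^{-1/8}$. Choose $c'$ small and then $\alpha_0\ge20$ large, so that $q\ge\max(\alpha,q_0)$ and
$$V_\ell/V_q\le K/2. \tag{5}$$
We prove the claim for $\beta\le q/150$.

Split the vector function $g\mapsto\sigma'(w^\top g)g$ into its Hermite parts $\phi_w^0,\phi_w^1,\phi_w^2$, of degrees in $[0,\ell]$, $(\ell,q]$ and $(q,\infty)$. Let $Y(g)$ list the orthonormal Hermite polynomials on $\mathbb R^d$ of degree at most $\ell$. Their number is $N\le m^{1/4}$. Finally, let
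$$\mathcal T=\{w:\max_i|w^\top g_i|\le\log m\}.$$

**An event for the inputs.** With high probability the following hold.

1. We have $|g_i|^2=(1+o(1))d$ for all $i$, and hence $\mu_0(\mathcal T)\ge1-O(d^{-2})$.
2. For all $w,w'\in\mathcal T$ and any two coordinates of $(Y,\phi_w^1,\phi_w^2,\phi_{w'}^1,\phi_{w'}^2)$, the sample mean of their product is within $\delta=\sqrt{d/m}\,\log^{O(1)}m$ of its expectation.

For the second statement, multiply each product by the indicator that $|w^\top g|$, $|w'^\top g|$ and $\|g\|_\infty$ are at most $\log m$. This changes its expectation by less than any power of $m$. With high probability it changes no sample value for $w,w'\in\mathcal T$.

The truncated products are bounded by $\log^{O(1)}m$. As functions of $(w,w')$, they are piecewise polynomial, with bounded degree and boundedly many polynomial case distinctions. Each class therefore has pseudo-dimension $O(d)$ [GJ95]. A class bounded by $M$, of pseudo-dimension $O(d)$, has uniform deviation $O(M\sqrt{d\log m/m})$ except with probability $e^{-d}$ [AB99]. A union bound over pairs of coordinates proves the statement. We now fix such inputs.

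**The residual.** Let $\xi\sim N(0,I_m)$ and $U_w^k=m^{-1/2}\sum_i\xi_i\phi_w^k(g_i)$ for $k=1,2$. Let $\Pi$ project $\mathbb R^m$ onto the sample values of the polynomials of degree at most $\ell$. Set
$$r_i=m^{-1/2}|g_i|\,(\xi-\Pi\xi)_i .$$
With high probability $|r|^2\ge d/2$ and $|\Pi\xi|^2\le4N$.

The sample Gram matrix of $Y$ is within $N\delta=o(1)$ of the identity. So $(\Pi\xi)_i=\theta^\top Y(g_i)$ with $|\theta|=O(\sqrt{N/m})$. The part $\phi_w^0$ contributes nothing to $F_r$, and $\phi_w^1,\phi_w^2$ are orthogonal to $Y$. Thus for $w\in\mathcal T$,
$$|F_r(w)-U_w^1-U_w^2|=O(\sqrt d\,N\delta)\le\sqrt\eta . \tag{6}$$

**The function $\rho$.** Write $\varphi_\Sigma$ for the density of $N(0,\Sigma)$. Put $\Sigma_w=\mathrm{Cov}(\phi_w^2)+\eta I$ and $\mathcal B_w=\{z:z^\top\Sigma_w^{-1}z\le Kd\}$, and define
$$\rho_0(w)=\mathbb 1_{\mathcal T}(w)\int_{\mathcal B_w}\frac{\varphi_{\eta I}(z-U_w^1)\,\varphi_{\eta I}(z+U_w^2)}{\varphi_{\Sigma_w}(z)}\,dz .$$
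Since $\Sigma_w\preceq2I$,
$$\rho_0(w)\le(e^K/\eta)^{d/2}\exp\big(-|U_w^1+U_w^2|^2/4\eta\big).$$
Hence $\rho=\rho_0\,\mathbb 1[|U_w^1+U_w^2|^2\le4\eta d\log m]$ differs from $\rho_0$ by at most $e^{-d}$. By (6), wherever $\rho>0$,
$$|F_r(w)|^2/|r|^2=O(\eta\log m)\le m^{-1/9}.$$
It remains to check the moment hypotheses of Lemma 3 for $\rho_0$.

**Reduction to population covariances.** Take the expectation over $\xi$ in $\rho_0(w)$ or in $\rho_0(w)\rho_0(w')$. The numerator becomes a Gaussian density, whose covariance is $\eta I$ plus a sample second-moment matrix. It is evaluated at points of squared norm $O(d)$.

Replacing the sample matrix by its expectation changes the covariance by at most $4d\delta$ in operator norm. The log-density therefore changes by $O(d^2\delta/\eta^2)=O(d^{-2})$. After the replacement the $\phi^1$ and $\phi^2$ blocks are independent, because their Hermite degrees are disjoint.

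**First moment.** For $w\in\mathcal T$, up to a factor $1+O(d^{-2})$, the value $\mathbb E\rho_0(w)$ is the probability of $\mathcal B_w$ under $N(0,\mathrm{Cov}(\phi_w^1)+\eta I)$. On $w^\perp$, the covariances of $\phi_w^1$ and $\phi_w^2$ are $(V_\ell-V_q)I$ and $V_qI$. Along $w$ their variances are independent of $d$, and the second is positive. By (5), $z^\top\Sigma_w^{-1}z$ is dominated by $\frac K2\chi^2_{d-1}+O(1)\chi_1^2$. Thus $\mathbb E\rho_0(w)\ge1-O(d^{-2})$.

**Second moment.** Let $R=\Sigma_w^{-1/2}\,\mathrm{Cov}(\phi_w^2,\phi_{w'}^2)\,\Sigma_{w'}^{-1/2}$. The density of the $\phi^1$ block integrates to at most one. So it suffices to bound, on $\mathcal B_w\times\mathcal B_{w'}$, the ratio of the joint density of the $\phi^2$ block to the product of its marginals. In whitened coordinates the joint covariance has eigenvalues $1\pm s_i(R)$. This gives
$$\mathbb E\rho_0(w)\rho_0(w')\le(1+O(d^{-2}))\det(I-R^\top R)^{-1/2}\,e^{Kd\|R\|}. \tag{7}$$

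Suppose first that $1-s^2<q^{-1/2}$. Since $\mathrm{Cov}(\phi_w^2)\preceq I$, we have $\|R\|\le1/(1+\eta)$. By symmetry, $R$ preserves $\mathrm{span}(w,w')$ and its orthogonal complement. On the complement it is the scalar $\sum_{j\ge q}\kappa_j^2s^j/(V_q+\eta)$, whose modulus is at most $|s|^q$. So (7) is $O(\eta^{-3/2})(1-s^{2q})^{-(d-3)/2}q^{d/5}$, as (3) requires.

Now suppose that $1-s^2\ge q^{-1/2}$. The degree $j+1$ part of any linear functional of $\phi_w^2$ corresponds to a tensor of the form $\mathrm{Sym}(w^{\otimes j}\otimes a)$. These tensors satisfy
$$(j+1)\big\langle\mathrm{Sym}(w^{\otimes j}\otimes a),\mathrm{Sym}(w'^{\otimes j}\otimes a')\big\rangle=s^j\,a^\top a'+js^{j-1}(a^\top w')(w^\top a').$$
In particular each has squared norm at least $|a|^2/(j+1)$, so their correlation is at most $(j+1)|s|^{j-1}$. In the present range this decreases for $j\ge q$. Hence $\|R\|\le(q+1)|s|^{q-1}\le1/2$. Then (7) is at most $(1+O(d^{-2}))e^{2Kd\|R\|}$. This implies (3), because $2K(q+1)\le q^2/2$ and $d^{-2}=o(ds_0^{q-1})$. ∎

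## 7 Bounding the smallest singular value from below

### 7.1 Proof of Lemma 4

A *script* of length $k$ is a list of triples $(j_i,\tau_i,B_i')$, $i\le k$. The indices $j_i$ are distinct, and $\tau_i,B_i'$ belong to the grid $\{2^u/m:u\in\mathbb N_0\}\cap[0,2m]$. There are at most $m^{2k}$ such scripts.

For a script and $0\le i\le k$, let $\mathcal C_i$ consist of all $\pi\in\mathcal P$ that satisfy (4) and
$$\pi\Phi_{x_{j_l}}\ge a_0+\tau_l,\qquad\pi\Phi_{x_{j_l}}^2\le B_l'\qquad(l\le i).$$
These sets are nested and closed under midpoints. Let $E_i=\inf_{\mathcal C_i}\mathrm{KL}(\cdot\|\pi_*)$. If $E_i$ is finite, let $\pi_i$ be the first member of $\mathcal C_i$, in a fixed enumeration of $\mathcal P$, that comes within $1/m$ of this infimum.

Call step $i$ *bad* if $\pi_{i-1}$ exists and either $\pi_{i-1}\Phi_{x_{j_i}}>a_0+m^{-2}$ or $\pi_{i-1}\Phi_{x_{j_i}}^2>2B$. Otherwise call it *good*.

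For a fixed script, $\pi_{i-1}$ depends only on the inputs used earlier. By (4), step $i$ is bad with conditional probability at most $m^{-8}$. So at least half of the $k$ steps are bad with probability at most $2^km^{-4k}$. By a union bound, with probability $1-O(m^{-2})$ every script has more good steps than bad ones.

Now take $\nu$ and $B_j$ as in the lemma, with finite divergence. Discard the terms that are at most $1/m$; they sum to at most one. For the remaining terms, $1/m\le\nu\Phi_{x_j}-a_0\le\sqrt m$. Round these differences down, and the $B_j$ up, to the grid. Order the triples by decreasing $\tau_i^2/B_i'$.

This is a script with $\nu\in\mathcal C_i$ for all $i$. Each of its initial segments is also a script, so the $l$-th bad step comes after the $l$-th good step. It therefore suffices to sum over good steps.

Let $\Delta_i=\int(d\pi_i-d\pi_{i-1})^2/(d\pi_i+d\pi_{i-1})$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ gives
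$$\frac{\Delta_i}4\le\frac{\mathrm{KL}(\pi_i\|\pi_*)+\mathrm{KL}(\pi_{i-1}\|\pi_*)}2-\mathrm{KL}\Big(\frac{\pi_i+\pi_{i-1}}2\Big\|\pi_*\Big)\le\frac{E_i-E_{i-1}}2+\frac1m .$$
The last step uses that the midpoint lies in $\mathcal C_{i-1}$. Hence $\sum_i\Delta_i\le2\,\mathrm{KL}(\nu\|\pi_*)+4$. At a good step, Cauchy–Schwarz gives
$$\tau_i^2/4\le\big(\pi_i\Phi_{x_{j_i}}-\pi_{i-1}\Phi_{x_{j_i}}\big)^2\le3B_i'\Delta_i .$$
Summing over good steps proves the lemma. ∎

### 7.2 A test matrix

Let $\ell=\lceil C_0\alpha\rceil$, where $C_0\ge200$ is a large absolute constant. Let $q$ be the largest even integer at most $\beta/8$, and put
$$\varepsilon^2=q^{-1/2}\log q,\qquad e(t)=1/(1+t^2).$$
By taking the constant in Theorem 2(c) large, we may assume that $q\ge2000\ell$ and that $\varepsilon\ell^{1/4}$ is below any prescribed absolute constant.

Call unit vectors $x,y$ *separated* if $d(x^\top y)^2\le50\log m$. An independent uniform pair fails to be separated with probability at most $2m^{-25}$. We assume from now on that the inputs are pairwise separated and that $L_2(\mu)^2\le d^{-\beta}$.

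**Lemma 5.** *There are polynomials $T,S,h$, independent of $d$, with these properties.*

1. *$T$ and $S$ have degree at most $2q$. Moreover $(\sigma'(t)-T(t))^2+e(\sqrt q\,t)\le S(t)$ for all $t$, and $\mathbb ES(aZ)\le Cq^{-1/2}$ for $1\le a\le2$.*
2. *$h=\sum_{j=\ell}^{2000\ell}\hat h_jH_j$ satisfies $\mathbb Eh(Z)^2=1$, $\mathbb Eh(Z)^4\le C\ell$ and $\mathbb Eh(Z)\sigma'(Z)\ge c\ell^{-1/4}$.*

Define $h_i(w)=\sum_j\hat h_jQ_j(t_{x_i}(w))$.

**Lemma 6.** *Let $I\subseteq[m]$, $a\in\mathbb R^I$ and $\omega=\sum_{i\in I}a_ih_i$.*

1. *We have $\mathbb E_\mu h_ih_j=\mathbb 1[i=j]+O(m^{-40})$ and $\mathbb E_\mu\omega^4\le C\ell|a|^4$.*
2. *Let $x$ be separated from every $x_i$ with $i\in I$, and let $G$ be a fixed polynomial of degree at most $2q$. Then $\mathbb E_\mu G(t_x)h_i=O(m^{-40})$ for $i\in I$, and $\mathbb E_\mu G(t_x)\omega^2=(\mathbb EG(Z)+o(1))|a|^2$.*
3. *If $\mathbb E_{\mu_0}\psi(t_x)^2=O(1)$, then for uniform $x$, both $\mathbb E_x(\mathbb E_\mu h_i\psi(t_x))^2$ and $\mathrm{Var}_x(\mathbb E_\mu\psi(t_x))$ are $O(m^{-80})$.*

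For $z\in\mathbb R^m$, put
$$u_z(w)=\sum_iz_ih_i(w)x_i,\qquad A_{ij}=x_i^\top x_j\;\mathbb E_\mu\big[h_i\,\sigma'(t_{x_j})\big].$$
Lemma 6(1) gives $\mathbb E_\mu|u_z|^2\le4|z|^2$, and therefore
$$z^\top Ar=\mathbb E_\mu\,u_z^\top F_r\le2|z|\,(\mathbb E_\mu|F_r|^2)^{1/2}. \tag{8}$$

Replacing $\sigma'$ by $T$ changes both $A_{ii}$ and $\mathbb Eh(Z)\sigma'(Z)$ by at most $Cq^{-1/4}$, by Lemma 5 and (D1). After the replacement they differ by $o(1)$. Thus
$$A_{ii}\ge\gamma:=c\ell^{-1/4}\qquad\text{for all }i. \tag{9}$$

### 7.3 Bounding the off-diagonal entries

**Lemma 7.** *With high probability, the following holds for every $W$ with $L_2(W)^2\le d^{-\beta}$, every $I\subseteq[m]$, and every $z$ supported in $I$ with $|z|\le1$:*
$$\sum_{j\notin I}\frac{(z^\top A)_j^2}{b_j}\le C\varepsilon^2,\qquad b_j=b+d\sum_iz_i^2(x_i^\top x_j)^2 .$$
*Here $b=1$ if $\|z\|_\infty\le\log^{-3}m$, and $b=\log m$ otherwise.*

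*Proof.* Put $a_i(x)=\sqrt d\,z_i\,x_i^\top x$ and $\omega_x=\sum_ia_i(x)h_i=\sqrt d\,u_z^\top x$. Then
$$\sqrt d\,(z^\top A)_j=\mathbb E_\mu\sigma'(t_{x_j})\omega_{x_j},\qquad b_j=b+|a(x_j)|^2 .$$

**Scales.** Let $\delta_k=2^{-k}q^{-2}$ for $0\le k\le k_*$, where $k_*$ is the first index with $\delta_{k_*}\le1/m$. Define
$$\chi_0=\sigma'-T,\qquad\chi_k(t)=\sigma'(t)-\mathbb E\sigma'(t+\sqrt3\,\delta_kZ)\quad(k\ge1),$$
$$\psi_k(t)=\mathbb E\chi_k(t+\delta_kZ),\qquad M_k(t)=\mathbb E\chi_k(t+\delta_kZ)^2,\qquad e_k(t)=e(t/\delta_k).$$
Let $\tilde T(t)=\mathbb ET(t+\delta_0Z)$, a polynomial. The sum $\tilde T+\sum_{l\le k}\psi_l$ telescopes to $\mathbb E\sigma'(t+\delta_kZ)$. Hence
$$\Big|\sigma'-\tilde T-\sum_{l\le k}\psi_l\Big|\le Ce_k. \tag{10}$$
The inequality $e(t+u)\le2(1+u^2)e(t)$ gives
$$e_k(t)/4\le\mathbb Ee_k(t+\delta_kZ)\le4e_k(t). \tag{11}$$
It follows that $M_k\le Ce_k$ for $k\ge1$. Also $M_0(t)+e_0(t)\le\mathbb ES(t+\delta_0Z)+S(t)$.

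Put $p_k(x)=\mathbb E_\mu e_k(t_x)$ and $\upsilon_k=2^{-k/2}q^{-1/2}$. Suppose that $x$ is separated from all $x_i$ with $i\in I$, and that either $k=0$ or $p_k(x)\le400\delta_k$. Then
$$\mathbb E_\mu\big[(M_k+e_k)(t_x)(1+\omega_x^2)\big]\le C\upsilon_k(1+|a(x)|^2). \tag{12}$$
For $k=0$ this follows from (D1) and Lemmas 5(1) and 6(2). For $k\ge1$ it follows from Cauchy–Schwarz, Lemma 6(1) and $\ell\le q$. For arbitrary $x$, Cauchy–Schwarz bounds the left side by $O(d)$.

We now apply Lemma 4 a total of $O(\log m)$ times. In each application $\Phi,\pi_*,\mathcal P,a_0,B$ are fixed in advance, independently of $W$ and $z$. The prior $\pi_*$ is standard Gaussian. The family $\mathcal P$ consists of finite Gaussian mixtures with a specified component covariance, rational weights and rational centers. Our mixtures have real centers. The quantities we use are continuous in the centers, uniformly in $x$, so the conclusion extends to them by approximation after doubling $B_j$.

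**Inputs with many units near the kink.** Let $\nu$ be the law of $\theta=\sqrt d\,w+\delta_k\zeta$, where $w\sim\mu$ and $\zeta\sim N(0,I_d)$. By convexity, $\mathrm{KL}(\nu\|\pi_*)\le2d\log(1/\delta_k)$. Take $\Phi_x=e_k(\theta^\top x)$ and $a_0=B=20\delta_k$.

The density of $t_x$ is at most one, so $\mathbb E_xp_k(x)\le\pi\delta_k$. By Lemma 6(3) and Chebyshev's inequality, $p_k(x)\le4\delta_k$ outside a set of measure $O(m^{-78})$. Together with (11) and $0\le\Phi_x\le1$, this proves (4).

Let $J_k=\{j:p_k(x_j)>200\delta_k\}$. For $j\in J_k$ we have $\nu\Phi_{x_j}\ge2a_0$. Lemma 4 with $B_j=\nu\Phi_{x_j}$ gives
$$\sum_{j\in J_k}p_k(x_j)\le Cd\log(1/\delta_k). \tag{13}$$
Let $k(j)$ be the first $k$ with $j\in J_k$, or $k_*$ if there is none. Since $p_k\le p_{k-1}$, the bound (12) holds at $x_j$ whenever $j\notin I$ and $k\le k(j)$.

**Increments.** Let $\nu$ now be the law of
$$\theta=(\theta_1,\theta_2)=\big(\sqrt d\,w+\delta_k\zeta,\ \sqrt d\,u_z(w)+\zeta'\big),$$
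where $\zeta'$ is another independent standard Gaussian vector. Again $\mathrm{KL}(\nu\|\pi_*)\le Cd\log(1/\delta_k)$. For $\Phi_x=\pm\chi_k(\theta_1^\top x)\,\theta_2^\top x$,
$$\nu\Phi_x=\pm\mathbb E_\mu\psi_k(t_x)\omega_x,\qquad\nu\Phi_x^2=\mathbb E_\mu M_k(t_x)(1+\omega_x^2).$$
Lemma 6(3) gives $\mathbb E_x|\nu\Phi_x|=O(m^{-38})$.

Outside a set of measure $O(m^{-24})$, the point $x$ is separated from all inputs, satisfies $p_k(x)\le4\delta_k$, and satisfies $|a(x)|^2\le50b$. For $b=\log m$, the last bound follows from separation. For $b=1$, put $\Sigma=\sum_iz_i^2x_ix_i^\top$. Then $\|\Sigma\|^2\le\|\Sigma\|_F^2\le2\log^{-6}m$. The function $|a(x)|=\sqrt d\,|\Sigma^{1/2}x|$ has mean at most one. By concentration on the sphere, it exceeds $2$ with probability at most $2\exp(-c\log^3m)$.

So (12), together with the bound $O(d)$ on the exceptional set, proves (4) with $a_0=0$ and $B=C\upsilon_kb$. Applying Lemma 4 for both signs, with $B_j=C\upsilon_kb_j$, gives
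$$\sum_{j\notin I:\ k(j)\ge k}\frac{(\mathbb E_\mu\psi_k(t_{x_j})\omega_{x_j})^2}{b_j}\le C\upsilon_kd\log(1/\delta_k). \tag{14}$$

**Summation.** For each $j\notin I$, expand $\sigma'$ by (10) with $k=k(j)$. The term involving $\tilde T$ is $O(m^{-38})$ by Lemma 6(2). By Cauchy–Schwarz and (12), the square of the remainder term is at most $Cp_k(x_j)\upsilon_kb_j$.

By (13), the remainders with $k(j)=k$ and $j\in J_k$ obey the same bound as (14). The indices lying in no $J_k$ have $p_{k_*}(x_j)\le200/m$, and contribute at most $C$ in total. The triangle inequality in the weighted norm now gives
$$\Big(\sum_{j\notin I}\frac{(z^\top A)_j^2}{b_j}\Big)^{1/2}\le C\sum_{k\ge0}\sqrt{\upsilon_k\log(1/\delta_k)}+o(1)\le C\varepsilon.\qquad∎$$

### 7.4 Final bound: proof of Theorem 2(c)

**Flat vectors.** Call a unit vector $z$ *flat* if $\|z\|_\infty\le\log^{-3}m$. We claim that, with high probability, every flat $z$ satisfies
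$$d\sum_{i\ne j}z_i^2z_j^2(x_i^\top x_j)^2\le C. \tag{15}$$

Let $k=\lceil\log m\rceil$ and fix an ordered list of $k$ distinct inputs. Let $X_l$ be $d$ times the squared projection of the $l$-th input onto the span of its predecessors. Jensen's inequality compares $X_l$ with a chi-square variable, and gives $\mathbb E[e^{X_l/4}\mid\text{past}]\le2^{k/2}$. Hence $\sum_lX_l\le12k^2$ except with probability $e^{-2k^2}$. There are at most $e^{k^2}$ lists. By separation, the Gram matrix of each list has norm at most two. So, in every list, the values $d(x_i^\top x_j)^2$ sum over pairs to at most $24k^2$.

Now draw $k$ indices independently with probabilities $z_i^2$, and sum these values over the pairs of draws with different indices. The expectation is $\binom k2$ times the left side of (15). A repeated index occurs with probability at most $k^2\log^{-6}m$, and even then the sum is at most $50k^2\log m$. This proves (15).

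Let $A^\circ$ be the off-diagonal part of $A$. For a uniformly random subset $I\subseteq[m]$, we have $z^\top A^\circ z=4\,\mathbb E_I\,z_I^\top Az_{I^c}$. Lemma 7, Cauchy–Schwarz and (15) give $|z^\top A^\circ z|\le C\varepsilon$. Since $\varepsilon\ell^{1/4}$ is small, (9) yields
$$z^\top Az\ge\gamma/2\qquad\text{for every flat }z. \tag{16}$$

**Arbitrary vectors.** Let $|r|=1$ and $\mathcal F=(\mathbb E_\mu|F_r|^2)^{1/2}$. Remove the largest coordinates of $r$ one at a time. Stop when the remainder is a multiple of a flat vector, or after $\lceil10\log^7m\rceil$ removals. Write $r=r'+r''$, where $r'$ is the removed part.

Each removal multiplies the remaining squared norm by at most $1-\log^{-6}m$. So either $r''/|r''|$ is flat, or $|r''|\le m^{-5}$.

For $|z|\le1$, separation and Lemma 6(1) give $|(z^\top A^\circ)_j|=O(\sqrt{\log m/d})$ for every $j$. Since $r'$ has polylogarithmic support, $|z^\top A^\circ r'|\le d^{-1/3}$.

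Apply (8) first with $z=r''/|r''|$, using (16). Then apply it with $z=r'/|r'|$, using (9) and Lemma 7 with $b_j\le51\log m$. We obtain
$$\tfrac\gamma2|r''|\le2\mathcal F+d^{-1/3},\qquad\gamma|r'|\le2\mathcal F+d^{-1/3}+C\varepsilon\sqrt{\log m}\,|r''| .$$
The first inequality is trivial when $|r''|\le m^{-5}$, and the second is trivial when $r'=0$. As $|r'|+|r''|\ge1$, for large $d$ we conclude that
$$\mathcal F^2\ge\frac{c\gamma^4}{\varepsilon^2\log m}\ge\frac{c\sqrt q}{\ell\log q\,\log m}.$$
Finally, $q\asymp\beta$ and $\ell\asymp\alpha$ with absolute constants, which proves part (c). ∎

## 8 Discussions

### 8.1 Prescribed labels

When $n\ge m^3$, the examples limit the constant in (1) for any given labels. The functions $w\mapsto\sigma(w^\top x_i)$ have distinct kinks, so they are linearly independent. We can therefore append at most $m$ units that make the residual equal to the vector $r$ of Section 6. This changes $L_2$ by at most $m/n=o(n^{-1/2})$. It increases $\mathbb E_\mu|F_r|^2/|r|^2$ by at most $m^2/n\le1/m$. The argument does not control the norms of the appended units.

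### 8.2 Subgradients

Section 7 uses the values $\sigma'(w_k^\top x_i)$ only through Lemma 5(1), inequality (10), and the bound $|\sigma'|\le1$. All three allow any value in $[0,1]$ at the kink. Part (c) therefore holds even when a different subgradient is chosen for each unit and each input.

### 8.3 Other discrepancies

The obstruction depends on using the $L_2$ discrepancy, the one for which [XLS17] give a closed form and a regularizer. Let $L_\infty(W)$ be the largest error over all slices. By separation, $D^\top D/n$ is within $L_\infty(W)(1+m\sqrt{50\log m/d})$ of its infinite-width value in operator norm. Random weights have $L_\infty(W)=O(\sqrt{d/n})$, so this stronger certificate is available once $n\gg m^2\log m$.

## 9 Conclusion

With $d^\alpha$ random inputs, polynomially small $L_2$ discrepancy certifies $s_m(D)^2$ only up to order $n/\log m$. For large $\alpha$, it begins to do so at width $m^{\Theta(\log^2\alpha)}$. The conditioning of random networks at width near $m/d$ is thus not a consequence of their discrepancy.

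We have not optimized $\alpha_0$, the exponent $1/9$, or the constants in the threshold. Our examples show that ill-conditioned diverse weights exist. Whether gradient descent, with or without a discrepancy regularizer, can reach them remains open.

## A One-dimensional approximations: Proof of Lemma 5

**Part 1.** Let $J$ be the probability density proportional to $(\sin(t/4)/t)^4$. Its Fourier transform is supported in $[-1,1]$. Put $f_1=\sigma'*J$ and $f_2=e*J$. Then $|\sigma'-f_1|\le Ce$, $e\le Cf_2$ and $\int f_2=\pi$. Both functions are bounded by one and have spectrum in $[-1,1]$. By Bernstein's inequality, all their derivatives are bounded by one.

Let $\omega=\sqrt q/20$. Let $T$ and $T_2$ be the Taylor polynomials of degree $q-1$ of $f_1(\omega t)$ and $f_2(\omega t)$. Both errors are at most $R(t)=(\omega t)^q/q!$. For $a\le2$,
$$\mathbb ER(aZ)^2\le\frac{(2\omega)^{2q}(2q)^q}{(q!)^2}\le4^{-q}.$$
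The polynomial $S=C(T_2+R+R^2)$ has the required pointwise property. For $1\le a\le2$,
$$\mathbb ES(aZ)\le C\big(\mathbb Ef_2(\omega aZ)+2^{-q}\big)\le Cq^{-1/2}.$$

**Part 2.** Fix a smooth probability density $\varpi$ supported in $(1,2)$, and let $\phi(t)=\int\varpi(\xi)\sin(\xi t)\,d\xi$. This is a Schwartz function with $\int_0^\infty\phi=\int\varpi(\xi)/\xi\,d\xi>0$. Put $h_0(t)=\phi(\sqrt{10\ell}\,t)$. By a change of variables, each of $\mathbb Eh_0(Z)\sigma'(Z)$, $\mathbb Eh_0(Z)^2$ and $\mathbb Eh_0(Z)^4$ is of order $\ell^{-1/2}$ for large $\ell$.

The $j$-th Hermite coefficient of $t\mapsto\exp(i\xi t)$ has squared modulus $\exp(-\xi^2)\xi^{2j}/j!$. Gaussian hypercontractivity gives $\|H_j\|_4\le3^{j/2}$. The frequencies of $h_0$ satisfy $10\ell\le\xi^2\le40\ell$. In this range, $3^j\exp(-\xi^2)\xi^{2j}/j!$ is at most $100^{-\ell}$ for $j<\ell$, and at most $4^{-j}$ for $j>2000\ell$.

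Projecting $h_0$ onto the degrees in $[\ell,2000\ell]$ therefore changes it by at most $C2^{-\ell}$ in $L^4$. Normalizing the projection gives $h$. ∎

## B Moments of diverse weights: Proof of Lemma 6

By (D1), replacing $\mu$ by $\mu_0$ changes the mean of a polynomial of degree at most $4q$, with bounded coefficients, by $O(d^{-2q})$. Note also that $d^{-\ell/4}=O(m^{-40})$.

**Parts 1 and 2.** Let $x_i,y_1,y_2,y_3$ be pairwise separated; fewer $y$'s are treated in the same way. Let $G$ be a polynomial in $t_{y_1},t_{y_2},t_{y_3}$ with bounded coefficients and degree at most $3q$. We show that
$$\mathbb E_\mu h_iG=O(d^{-\ell/4}). \tag{17}$$

Let $\mathcal R$ be a uniformly random rotation fixing $y_1,y_2,y_3$. The function $G$ is invariant under $\mathcal R$. So for $j\ge\ell$,
$$|\mathbb E_{\mu_0}Q_j(t_{x_i})G|^2\le\|G\|_2^2\,\big\|\mathbb E_{\mathcal R}Q_j(t_{\mathcal Rx_i})\big\|_2^2=\|G\|_2^2\;\mathbb E_{\mathcal R}P_j(x_i^\top\mathcal Rx_i).$$
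By separation, $|x_i^\top\mathcal Rx_i|\le O(\log m/d)+|\zeta|$, where $\zeta$ is a coordinate of a uniform unit vector in dimension $d-3$. By (2), the right side above is $O(d^{-\ell/2})$. This proves (17).

Now expand each expression in parts 1 and 2. By (17), every term in which some index $i$ appears exactly once is $O(m^{-40})$ times its coefficient. These terms are negligible, since $\sum_i|a_i|\le\sqrt m\,|a|$. For the remaining terms, use
$$\mathbb E_{\mu_0}h_i^2=1,\qquad\mathbb E_\mu h_i^2h_j^2\le\mathbb Eh(Z)^4+o(1),\qquad\mathbb E_\mu G(t_x)h_i^2=\mathbb EG(Z)+o(1).$$
The last identity holds because the joint moments of $t_x$ and $t_{x_i}$ converge to those of independent Gaussians, uniformly over separated pairs.

**Part 3.** Expand $\psi=\sum_j\hat\psi_jQ_j$, and let $F$ be $h_i$ or the constant $1$. With $s=w^\top w'$,
$$\mathbb E_x\big(\mathbb E_\mu F\psi(t_x)\big)^2=\sum_j\hat\psi_j^2\;\mathbb E_{\mu\otimes\mu}\big[F(w)F(w')P_j(s)\big].$$
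For $F=1$, the variance is obtained by dropping the term $j=0$.

For $j\ge\ell$, we use Cauchy–Schwarz, (2), and the bound $\mathbb E_{\mu\otimes\mu}s^{2\ell}=O(d^{-\ell})$ from (D1). They show that the expectation is $O(d^{-\ell/2})$, uniformly in $j$.

For each remaining $j$ and each fixed $w'$, orthogonality gives $\mathbb E_{\mu_0}F(w)P_j(w^\top w')=0$. The corresponding mean under $\mu$ is therefore $O(d^{-2q})$. Since $\sum_j\hat\psi_j^2=O(1)$, both claims follow. ∎
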